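\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{hyperref}

\begin{document}

\title{Universality of Fermi Sets: A short proof with explicit determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the universal approximation theorem
for Fermi Sets. The theorem says that every continuous wavefunction of $N$
fermions on a compact $d$-dimensional domain is a uniform limit of
combinations of $K$ fixed Slater determinants with symmetric coefficients,
where $K$ is at most linear in $N$. We write down both the determinants and
the coefficients in closed form. The central fact, that the determinants
vanish together only at particle collisions, follows from Gaussian
elimination and needs no measure theory. We obtain $K=d(N-1)$ in general,
and $K=1$ for $d\le2$ and on lattices. A separate short argument shows that
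$2dN+1$ pooled features suffice for the symmetric coefficients.
\end{abstract}

\maketitle

A neural wavefunction for fermions must be antisymmetric, and it should be
able to approach any antisymmetric target. Determinant-based networks meet
the first requirement by construction~\cite{pfau2020}, but the second is
delicate beyond one spatial dimension~\cite{hutter2020}. Fu recently showed
that both are met by \emph{Fermi Sets}~\cite{fu2026}, in which a few
antisymmetric bases are multiplied by permutation-invariant networks.

That proof draws on several sources. The wavefunction is lifted to an
enlarged space and extended by Tietze's theorem~\cite{fu2025}, and the
extension is approximated by odd polynomials. The linear bound on the number
of bases is taken from Ye \emph{et al.}~\cite{ye2024}, who use Sard's theorem
to show that random projection directions work. The linear bound on the
network width is taken from Dym and Gortler~\cite{dym2022}, who use the
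dimension theory of semialgebraic sets.

In this work we prove the whole theorem without these results. The main idea
comes from lattices, where one direction incommensurate with the lattice
vectors tells all sites apart~\cite{fu2025}. In the continuum we use a list
of directions, \emph{each incommensurate with those before it}. A direction
that fails to tell the particles apart then imposes a new, independent linear
equation on their coordinates, and there is room for fewer than $d(N-1)$ such
equations.

We first fix the setting. Let $N\ge2$, let $\Omega\subset\mathbb R^d$ be
compact, and let the configuration $\bm R=(\bm r_1,\dots,\bm r_N)$ range over
$X=\Omega^N$, or over any compact permutation-invariant subset $X$ of
$\Omega^N$. A lattice system is the case of finite $\Omega$. Functions on $X$
are continuous and may be complex, and $\|\cdot\|$ is the maximum norm on
$X$. A \emph{collision} is a configuration with $\bm r_i=\bm r_j$ for some
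$i\ne j$. Every antisymmetric function vanishes at collisions. As in
Ref.~\cite{fu2025}, a list $\bm\eta=(\eta_1,\dots,\eta_K)$ of antisymmetric
functions with no other common zero is called a \emph{signature encoder}.

The theorem of Ref.~\cite{fu2026} consists of the first two statements below.
The third is its network implementation.
\begin{itemize}
\item[(A)] There are signature encoders whose components are both pairwise
products and Slater determinants, with $K=1$ for $d=1$ and on lattices,
$K\le2$ for $d=2$, and $K\le dN+1$ for every $d$.
\item[(B)] For every signature encoder $\bm\eta$, every antisymmetric $\psi$
and every $\epsilon>0$, there are symmetric functions $\phi_k$ such that
\begin{equation}
\Big\|\psi-\sum_{k=1}^K\phi_k\,\eta_k\Big\|<\epsilon .
\label{eq:main}
\end{equation}
\item[(C)] The $\phi_k$ can be taken in the Deep Sets form~\cite{zaheer2017}
\begin{equation}
\phi_k(\bm R)=\rho_k\Big(\sum_{i=1}^N\bm h(\bm r_i)\Big),
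\label{eq:deepsets}
\end{equation}
with feedforward networks $\rho_k$ and one continuous map
$\bm h:\Omega\to\mathbb R^{2dN+1}$ that is independent of $\psi$ and
$\epsilon$.
\end{itemize}

\emph{Signature encoders from incommensurate directions---}
For a real or complex vector $\bm n$, the Vandermonde identity gives
\begin{equation}
\Delta_{\bm n}(\bm R)\equiv\prod_{i<j}\bm n\cdot(\bm r_j-\bm r_i)
=\det\big[(\bm n\cdot\bm r_j)^{i-1}\big]_{i,j=1}^N .
\label{eq:vandermonde}
\end{equation}
This function is both a pairwise product and a Slater determinant. It is
nonzero exactly when the $N$ projections $\bm n\cdot\bm r_j$ are distinct.

If $\bm r\mapsto\bm n\cdot\bm r$ is injective on $\Omega$, then
$\Delta_{\bm n}$ alone is a signature encoder. For $d=1$ take $\bm n=1$. For
$d=2$ take $\bm n=(1,\mathrm i)$, so that $\bm n\cdot\bm r=x+\mathrm iy$. On
a lattice take any real $\bm n$ outside the finitely many hyperplanes
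orthogonal to the difference of two distinct sites.

For the continuum in any dimension, define
\begin{equation}
\bm n_k=\big(1,\theta_k,\dots,\theta_k^{\,d-1}\big),\qquad
\theta_k=2^{1/d^k}.
\label{eq:directions}
\end{equation}
Since $\theta_k^{\,d}=\theta_{k-1}$, the fields $F_k=\mathbb Q(\theta_k)$
form a chain $\mathbb Q=F_0\subseteq F_1\subseteq\cdots$. The polynomial
$t^{d^k}-2$ is irreducible by Eisenstein's criterion, so $F_k$ has degree
$d^k$ over $\mathbb Q$. Hence $\theta_k$ has degree $d$ over $F_{k-1}$, which
means that
\begin{equation}
\bm v\in(F_{k-1})^d,\quad \bm n_k\cdot\bm v=0
\quad\Longrightarrow\quad \bm v=\bm 0 .
\label{eq:incommensurate}
\end{equation}
In this sense $\bm n_k$ is incommensurate with the earlier directions, whose
entries all lie in $F_{k-1}$.

Now put $K=d(N-1)$, and suppose that
$\Delta_{\bm n_1},\dots,\Delta_{\bm n_K}$ all vanish at a collision-free
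$\bm R$. Then there are pairs $i_k\ne j_k$ such that $\bm R$ solves the
linear system
\begin{equation}
\bm n_k\cdot(\bm y_{i_k}-\bm y_{j_k})=0,\qquad k=1,\dots,K,
\label{eq:system}
\end{equation}
in the unknown $(\bm y_1,\dots,\bm y_N)\in\mathbb R^{dN}$. Let $V_k$ be the
solution space of the first $k$ equations, with $V_0=\mathbb R^{dN}$. The
last space $V_K$ contains all configurations $(\bm y,\dots,\bm y)$ and also
$\bm R$, so $\dim V_K>d=dN-K$. The dimension therefore cannot drop at every
step, and $V_k=V_{k-1}$ for some $k$.

The equations defining $V_{k-1}$ have coefficients in $F_{k-1}$, so Gaussian
elimination gives a basis of $V_{k-1}$ with all coordinates in $F_{k-1}$.
Each basis vector satisfies the $k$th equation, and so has
$\bm y_{i_k}=\bm y_{j_k}$ by Eq.~\eqref{eq:incommensurate}. But $\bm R$ is a
real linear combination of these vectors. Thus $\bm r_{i_k}=\bm r_{j_k}$, a
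contradiction.

We conclude that \emph{the $d(N-1)$ determinants $\eta_k=\Delta_{\bm n_k}$
form a signature encoder}. This completes the proof of (A).

\emph{Universal approximation by regularized division---}
Let $\bm\eta$ be any signature encoder, and write
$|\bm\eta|^2=\sum_k|\eta_k|^2$. For $\delta>0$, set
\begin{equation}
\phi_k=\frac{\psi\,\overline{\eta_k}}{|\bm\eta|^2+\delta}.
\label{eq:phi}
\end{equation}
These functions are continuous because the denominator is positive. They are
symmetric because $\psi$ and $\overline{\eta_k}$ change sign together. The
error is exactly
\begin{equation}
\psi-\sum_{k=1}^K\phi_k\,\eta_k=\frac{\delta}{|\bm\eta|^2+\delta}\,\psi .
\label{eq:error}
\end{equation}
Wherever $|\psi|<\epsilon$, its modulus is below $\epsilon$. The remaining
set $\{|\psi|\ge\epsilon\}$ is compact and contains no collision, so
$|\bm\eta|^2\ge c$ on it for some $c>0$. There the modulus is at most
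$\delta\|\psi\|/c$, which is below $\epsilon$ for small $\delta$.

This proves (B), and with it the approximation theorem: \emph{every
continuous fermionic wavefunction on $X$ is a uniform limit of sums
$\sum_k\phi_k\eta_k$ with symmetric $\phi_k$ and $K$ fixed Slater
determinants $\eta_k$, where $K=1$ for $d\le2$ and on lattices, and
$K=d(N-1)$ in general.}

In two dimensions this uses one determinant where Ref.~\cite{fu2026} uses
two. If real functions are wanted, the real and imaginary parts of
$\Delta_{(1,\mathrm i)}$ form an encoder with $K=2$, and Eq.~\eqref{eq:phi}
is real whenever $\psi$ and $\bm\eta$ are.

\emph{Learnable bases, lattices and spin---}
By Eq.~\eqref{eq:vandermonde}, our encoders belong both to the family of
determinants $\det[\varphi^k_i(\bm r_j)]$ with general orbitals and to the
family of products $\prod_{i<j}f_k(\bm r_i,\bm r_j)$ with general
antisymmetric pair functions. Both learnable architectures are therefore
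universal with the same $K$.

On a lattice every function is continuous, so the representation can be made
exact. For any one-component encoder $\eta$, including the Jordan--Wigner
sign, take $\phi=\psi/\eta$ away from collisions and $\phi=0$ on them.

To include spin, choose a vector $\bm a$ longer than the diameter of
$\Omega$, and map $(\bm r,\uparrow)$ to $\bm r$ and $(\bm r,\downarrow)$ to
$\bm r+\bm a$. This identifies $\Omega\times\{\uparrow,\downarrow\}$ with a
compact subset of $\mathbb R^d$. Statements (A)--(C) for that subset give the
spinful statements with the same counts.

\emph{Network implementation with linear width---}
It remains to prove (C). Let $m=2dN+1$. Choose points
$\bm w_1,\dots,\bm w_m\in\mathbb R^d\setminus\Omega$ whose $dm$ coordinates
are algebraically independent over $\mathbb Q$. To do so, pick large
coordinates one at a time, each avoiding the countably many numbers that are
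algebraic over the earlier ones. As features we use the logarithmic
potentials of the particles at these points,
\begin{equation}
h_l(\bm r)=\log|\bm w_l-\bm r|^2,\qquad
\bm\xi(\bm R)=\sum_{i=1}^N\bm h(\bm r_i).
\label{eq:features}
\end{equation}

Suppose that $\bm\xi(\bm R)=\bm\xi(\bm R')$. Then the polynomial
\begin{equation}
P(\bm w)=\prod_{i=1}^N|\bm w-\bm r_i|^2-\prod_{i=1}^N|\bm w-\bm r'_i|^2
\label{eq:P}
\end{equation}
vanishes at every $\bm w_l$. Its coefficients lie in the field $E$ generated
by the $2dN$ coordinates of $\bm R$ and $\bm R'$. If $P$ were nonzero, the
$d$ coordinates of each $\bm w_l$ would be algebraically dependent over $E$,
and adjoining them would raise the transcendence degree by at most $d-1$.
This would give
\begin{equation}
dm\le\operatorname{trdeg}_{\mathbb Q}E(\bm w_1,\dots,\bm w_m)
\le 2dN+(d-1)m,
\label{eq:count}
\end{equation}
that is, $m\le2dN$, which is false. So $P$ is the zero polynomial. Setting
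$\bm w=\bm r_1$ shows that $\bm r_1=\bm r'_j$ for some $j$. Cancelling the
common factor and repeating, we find that $\bm R'$ is a permutation of
$\bm R$.

Each symmetric $\phi_k$ can therefore be written as $\rho_k\circ\bm\xi$ for a
function $\rho_k$ on the compact set $\bm\xi(X)$. This function is
continuous, because for closed $S\subset\mathbb C$ the set
$\rho_k^{-1}(S)=\bm\xi(\phi_k^{-1}(S))$ is compact.

Finally we use the classical approximation theorem for ordinary
networks~\cite{pinkus1999}: networks with one hidden layer and a continuous
nonpolynomial activation are uniformly dense in the real continuous functions
on any compact subset of Euclidean space. We apply it to the real and
imaginary parts of $\rho_k$. An error $\tau$ in each $\rho_k$ changes the sum
in Eq.~\eqref{eq:main} by at most $\tau\sum_k\|\eta_k\|$, so the strict
inequality survives for small $\tau$. This proves (C).

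The resulting networks $\rho_k$ are uniformly continuous on bounded sets, as
are determinants and products. Hence $\bm h$, the orbitals and the pair
functions may in turn be replaced by sufficiently accurate networks. A
network $g$ for a pair function is used in the antisymmetric form
$[g(\bm r,\bm r')-g(\bm r',\bm r)]/2$. As in Ref.~\cite{fu2026}, the linear
bound concerns the pooled width $m$, while the sizes of the hidden layers
depend on $\psi$ and $\epsilon$.

\emph{Comparison with earlier proofs---}
The main difficulty of the theorem lies in (A). Chen and Lu~\cite{chen2023}
gave an elementary pigeonhole proof that the determinants of
Eq.~\eqref{eq:vandermonde} yield an encoder, but it needs
$(d-1)\binom N2+1$ directions. Ye \emph{et al.}~\cite{ye2024} reached $dN+1$.
They cover the bad lists of directions by the images of smooth maps, one for
each choice of pairs and coordinate charts, and apply Sard's theorem. The
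count $d(N-1)$ for generic directions appears in Table~1 of Dym, Lawrence and
Siegel~\cite{dym2024}. Our contribution is to reach this count with explicit
directions, by looking at one redundant equation of a linear system. Reading
coincident projections as linear equations is itself familiar from discrete
tomography~\cite{matousek2008,lester2026}.

The directions in Eq.~\eqref{eq:directions} cluster as $k$ grows, and we do
not propose them for numerical use. The proof applies unchanged to any
directions with algebraically independent entries, with $F_k$ the field
generated by the entries of $\bm n_1,\dots,\bm n_k$. It thus also recovers
the result of Ref.~\cite{ye2024} that random directions work almost surely.

Equation~\eqref{eq:phi} replaces the lifting, extension and polynomial
approximation of Ref.~\cite{fu2026}. It is a Tikhonov regularization of the
exact formula of Ye \emph{et al.}, whose bases $\eta_k/|\bm\eta|$ are
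discontinuous at collisions, and we claim little novelty for it. A similar
regularization appears in a two-particle example in Ref.~\cite{fu2025}. Carleo
and Rossi~\cite{carleo2026} use the same quotient with a cutoff in place of
$\delta$. They show that one or two determinants suffice for $d\le3$ in the
Sobolev norms $H^1$ and $H^2$, which in general do not control the uniform
error considered here.

The width $2dN+1$ is due to Dym and Gortler~\cite{dym2022}, and Amir
\emph{et al.}~\cite{amir2023} obtained it for sums of neural features.
Equation~\eqref{eq:count} is their parameter count, carried out with the
standard device of transcendence degree. Together with the features of
Eq.~\eqref{eq:features}, it makes semialgebraic and subanalytic geometry
unnecessary for the universality of Fermi Sets.

\end{document}
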